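# The thermodynamic price of coarse graining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer in a partially observable information engine can gain work by replacing coarse graining with a soft partition. For quasi-static engines with $r$ alternatives, temperature ratio $\tau>1$ and memory temperature $T_M$, we show that the largest possible gain is $kT_M\{\ln[1+(\tau-1)\ln(1+r/\tau)]+O(1)\}$, uniformly in $r$ and $\tau$. Among engines that no coarse graining can run at a profit, the largest net output over all $\tau$ is $kT_M[\frac12\ln r+O(1)]$. For binary decisions the gain is always below $kT_M$. The same methods show that entropy-coded quantization in $n$ dimensions, under squared error, misses the rate–distortion Lagrangian by $\ln n+O(1)$ for the worst source of finite variance.

---

Physical descriptions usually begin by sorting microscopic configurations into cells. When the description is stored in a memory and acted upon, this choice has energetic consequences. Szilárd's engine [1], generalized to partial observations and two temperatures, makes them calculable [2]. The memory that maximizes net work solves the Information Bottleneck problem [3], and it generally assigns observations to memory states at random [4].

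Daimer and Still [5] solved one such engine exactly. In their binary problem, each observation is either conclusive or useless. Coarse graining wastes work there, and in part of the phase diagram only a soft partition makes the engine viable. This raises a general question: how much can be lost by coarse graining?

Information theory gives partial answers. Any random memory holding information $I$ can be imitated by a randomly chosen partition, at an extra cost of $\ln(1+I)+O(1)$ [6–9]. But $I$ can diverge with the temperature ratio, even for binary decisions. Examples that make this bound tight do not settle the question either, because an observer may use a partition unrelated to the optimal memory. For squared error in $n$ dimensions, dithered quantizers give a bound valid for every source and resolution, but it is linear in $n$ [10, 11]. Logarithmic losses are known at high resolution and for memoryless sources, where the familiar value is $\frac12\ln n$ [12–14].

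Here we determine the worst case up to an additive constant, for every number of alternatives and every temperature ratio. The extremal observer uses a device found in [5]: it replaces uninformative data by coin flips.

***Decisions and generalized Szilárd engines.*** A decision problem consists of an observable $X$, with values in a standard Borel space, and a hidden variable $U$ with at most $r\ge2$ values. The observer makes a memory $M$ according to $p(m|x)$ at temperature $T_M$, and extracts work at temperature $T=\tau T_M$. In the quasi-static limit, the average net output per cycle is $kT_M\,w[M]$, where [2]

$$w[M]=\tau I_{\rm u}-I_{\rm m}=\Delta\tau\,I_{\rm u}-I_{\rm ul}.\tag{1}$$

Here $I_{\rm u}=I[M,U]$, $I_{\rm m}=I[M,X]$, $I_{\rm ul}=I_{\rm m}-I_{\rm u}$, and $\Delta\tau=\tau-1>0$.

Let $w_{\rm opt}$ be the supremum of (1) over all memories. Let $w_{\rm cg}$ be its supremum over coarse grainings, meaning countably valued functions $F=f(X)$. This is the deterministic bottleneck of [15]. Doing nothing is allowed, so $w_{\rm opt}\ge w_{\rm cg}\ge0$.

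Information is measured in nats. We write $\langle\cdot\rangle$ for averages, $D$ for relative entropy, and $\phi(y)=y\ln y-y+1$. The letter $C$ denotes absolute constants that may change from line to line.

***The problem considered.*** Define the price of coarse graining, $G(r,\tau)$, as the supremum of $w_{\rm opt}-w_{\rm cg}$ over all decision problems. Put

$$\Lambda=\Delta\tau\,\ln(1+r/\tau).$$

**Theorem 1.** *For all $r\ge2$ and $\tau>1$,*

$$\ln(1+\Lambda)-C\le G(r,\tau)\le\ln(1+\Lambda)+6.$$

The region highlighted in [5] is the one where $w_{\rm cg}=0<w_{\rm opt}$. Let $R(r)$ be the supremum of $w_{\rm opt}$ over all $\tau$ and all problems with $w_{\rm cg}=0$.

**Theorem 2.** *For all $r\ge2$, $\;|R(r)-\frac12\ln r|\le C$.*

**Theorem 3.** *For all $\tau>1$, $\;G(2,\tau)\le\ln(2+\ln2)<1$.*

For $X\in\mathbb R^n$ and $\lambda>0$, the analogous cost is $J[M]=I[M,X]+\lambda\langle|X-\hat x(M)|^2\rangle$, with the best reconstruction $\hat x$. Its infimum $J_{\rm opt}$ is the rate–distortion Lagrangian. Its infimum $J_{\rm cg}$ over coarse grainings describes optimal entropy-coded quantization.

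**Theorem 4.** *The supremum of $J_{\rm cg}-J_{\rm opt}$, over all $\lambda$ and all sources in $\mathbb R^n$ with finite variance, lies between $\ln n-C$ and $\ln n+5$.*

***Thermodynamic rationality.*** For the upper bounds we may assume that $X$ is finite. Indeed, let $X'$ be a finite partition on whose cells $p(u|x)$ varies by at most $\epsilon$. Replacing $p(m|x)$ by $p(m|x')$ does not increase $I_{\rm m}$, and changes each $p(u|m)$ by at most $\epsilon$. Thus $w_{\rm opt}$ is recovered as $\epsilon\to0$, while every coarse graining of $X'$ is one of $X$. For squared error, use conditional means on finite partitions, converging to $X$ in mean square.

For finite $X$, an optimal memory with finitely many states exists [16]. Discard values with $p(u)=0$, and for a distribution $q$ define

$$Y_q(x)=\tau\sum_u p(u|x)\ln\frac{q(u)}{p(u)}.$$

Equation (1) is the maximum of $\langle Y_{q_M}(X)-\ln[p(M|X)/\mu(M)]\rangle$ over inferences $q_m$ and distributions $\mu$. The maximum is attained at $q_m=p(\cdot|m)$ and $\mu(m)=p(m)$. Maximizing over $p(m|x)$ instead gives $\langle\psi\rangle$, where $\psi=\ln\sum_m\mu(m)e^{Y_{q_m}}$. An optimal memory therefore satisfies the standard conditions

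$$p(m|x)=p(m)\,e^{Y_{q_m}(x)-\psi(x)},\qquad\langle\psi\rangle=w_{\rm opt},\tag{2}$$

$$\langle e^{Y_q-\psi}\rangle\le1\quad\text{for every }q.\tag{3}$$

Condition (3) says that adding a state $q$ with infinitesimal weight does not help.

We will often use one elementary fact. Since $\max(y,0)\le e^{y-1}$,

$$\langle e^{-\xi}\rangle\le1\quad\Longrightarrow\quad\langle|\xi|\rangle\le\langle\xi\rangle+1.\tag{4}$$

***From soft to hard partitions.*** Write $\iota=\ln[p(M|X)/p(M)]$. The cost of removing randomness from a memory is controlled by the spread of $\iota$.

The following lemma uses the Poisson construction of Li and El Gamal [9]. Side information was treated in [8], and the role of the information density appears in [17].

**Lemma 1.** *Let $X$ and $M$ be finite, let $g$ be any function, and set $\delta=\langle|\iota-g(M,U)|\rangle$. There are a random variable $\Pi$, independent of $(X,U)$, and a partition $F=f_\Pi(X)$ such that $M$ can be realized as a function of $(F,\Pi)$, and*

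$$H[F|U,\Pi]\le I_{\rm ul}+\ln(1+\delta)+1.2.$$

*Consequently $w_{\rm cg}\ge w[M]-\ln(1+\delta)-1.2$.*

*Proof.* Let $\Pi=\{(t_i,m_i)\}$ be a Poisson process with intensity $dt\times p(m)$ on $t>0$. Let $f_\Pi(x)$ be the index minimizing $t_i\,p(m_i)/p(m_i|x)$.

The rescaled points have intensity $dt\times p(m|x)$. Hence $M=m_F$ has the prescribed law, and $t_F=e^\iota E$, where $E$ is a unit exponential independent of $(X,U,M)$. Recall that $\langle\ln E\rangle=-0.577\ldots$ and $\langle|\ln E|\rangle<1.02$.

Set $b=\delta+1.02$. Given $u$, assign to index $i$ the weight

$$\omega_i=\frac{p(m_i|u)}{p(m_i)}\,\frac{\exp(-|\ln t_i-g(m_i,u)|/b)}{2b\,t_i}.$$

Integrating against the intensity gives $\langle\sum_i\omega_i\rangle=1$. The Gibbs and Jensen inequalities then yield

$$H[F|U,\Pi]\le-\langle\ln\omega_F\rangle\le I_{\rm ul}-0.577+\ln(2eb).$$

This proves the first claim. Also $I[F,U|\Pi]\ge I_{\rm u}$. Averaging $w[F]=\Delta\tau I[F,U]-H[F|U]$ over $\Pi$ proves the second. ∎

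The next observation removes the dependence on resolution. If a memory is competitive with a plain grid, then $\iota$ has spread at most proportional to the dimension, however large its mean.

**Lemma 2.** *Let $Z$ and $Z'$ be $\mathbb R^n$-valued functions of $X$ and $M$, respectively. Put $Q=\lfloor Z\rfloor$, coordinatewise, and $d=\langle|Z-Z'|^2\rangle$. If $I_{\rm m}+d\le H[Q]+3n$, then $\langle|\iota-g(M)|\rangle\le17n+1$ for some $g$.*

*Proof.* Let $Q'=\lfloor Z'\rfloor$ and $K=Q-Q'$. Then $\langle|K|^2\rangle\le2d+2n$, so

$$H[K]\le\tfrac14\langle|K|^2\rangle+n\ln\sum_{z\in\mathbb Z}e^{-z^2/4}\le\tfrac12d+2n.$$

Moreover, $I_{\rm m}\ge I[Q',X]\ge H[Q]-H[K]$. The hypothesis gives $d\le3n+H[K]$, and hence $H[K]\le7n$. It follows that

$$H[Q'|X]\le7n,\qquad I[M,X|Q']=I_{\rm m}-I[Q',X]\le10n.$$

With $g=-\ln p(Q')$,

$$\iota-g=\ln p(Q'|X)+\ln\frac{p(M|X,Q')}{p(M|Q')}.$$

Apply (4) to the second term. ∎

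*Upper bound in Theorem 1.* Take $M$ optimal. Comparison with any coarse graining $Q$ gives

$$I_{\rm m}+\tau\langle D(p(\cdot|X)\|q_M)\rangle\le H[Q]+\tau I[U,X|Q].\tag{5}$$

The choice $g=\ln[p(m|u)/p(m)]$ always gives $\delta\le I_{\rm ul}+1$, by (4). We distinguish three ranges.

If $\tau\le2$, then $w[M]\ge0$ implies $I_{\rm ul}\le\Delta\tau\ln r\le2\Lambda$.

If $2\le\tau\le r$, take $Q_u=\lfloor\tau p(u|X)\rfloor$. This vector has at most $\binom{r+\lfloor\tau\rfloor}{r}\le[e(1+r/\tau)]^\tau$ values. Predicting $u$ with the subnormalized weights $(Q_u+1)/(\tau+r)$ shows that $I[U,X|Q]\le\ln(1+r/\tau)$. Hence (5) gives

$$I_{\rm ul}\le I_{\rm m}\le\tau+2\tau\ln(1+r/\tau)\le7\Lambda.$$

If $\tau\ge r$, take $Z_u=\sqrt{\tau p(u|X)}$, $Z'_u=\sqrt{\tau q_M(u)}$ and $Q=\lfloor Z\rfloor$. Then $|Z-Z'|^2\le\tau D(p(\cdot|X)\|q_M)$. For $z\ge0$ and $b=\lfloor z\rfloor+1$, the inequality $\ln y\le y-1$ gives

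$$z^2\ln(z^2/b^2)-z^2+b^2\le(b-z)^2(1+2z/b)\le3.$$

Predicting $u$ with weights proportional to $(Q_u+1)^2$ therefore gives $\tau I[U,X|Q]\le3r$. By (5), Lemma 2 applies with $n=r$. In this range $r\le2\Lambda/\ln2$.

In every case we can achieve $\delta\le50\Lambda+1$. Lemma 1 completes the proof. ∎

***Observations with blanks.*** For the lower bound, the observer sees a bit string with a random number of blanks. Filling the blanks with coin flips is free. A coarse graining that does nearly as well turns out to record their number.

Random padding also underlies the lower bound of [8] for imitating a given message. Here we need a decision problem for which *every* partition pays.

*Lower bound in Theorem 1.* Set $\beta=\min(\tau,1.01)$, $\Delta=\beta-1$ and $a=\lceil4/\Delta\rceil+2$. Then

$$\Delta(a-2)\ge4,\qquad8\Delta(2+\ln a)\le1.\tag{6}$$

Take $N$ groups of $a$ fair bits, and an independent level $\ell$, uniform on $\{1,\dots,N\}$. In each group $i\le\ell$, blank one uniformly chosen position $j_i$. The resulting string is $X$. It determines $\ell$ and $j=(j_1,\dots,j_\ell)$.

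Form $V$ by blanking further uniformly chosen positions until every group has two blanks. Call these pairs $B=(B_1,\dots,B_N)$. The variable $V$ is independent of $\ell$, and its groups are independent. Given $(V,\ell)$, each group of $X$ has four equally likely values. Thus, given $V$, the observable is uniform on $N4^N$ values.

First treat $V$ as the hidden variable, at temperature ratio $\beta$. Let $M$ be $X$ with its blanks filled by fair coins. Its usable information, useless information and net work are

$$I_*=(a-2)N\ln2,\qquad I'_*=(2N-\langle\ell\rangle)\ln2,\qquad w_*=\Delta I_*-I'_*.$$

For an arbitrary coarse graining $F$, define the nonnegative quantities

$$s_1=H[\ell|V,F],\qquad s_2=I[j,F|V,\ell],$$

$$s_3=H[X|V,F,\ell,j],\qquad s_4=H[V|B,F,\ell,j].$$

Since $H[j|V,\ell]=\langle\ell\rangle\ln2$, the chain rule gives

$$H[F|V]=H[X|V]-H[X|V,F]=I'_*+\ln N-s_1+s_2-s_3,\tag{7}$$

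$$I[F,V]\le I[F,V|\ell]\le I_*+I[F,B|\ell]-s_4.\tag{8}$$

We need three estimates.

*(i) Forgetting bits does not pay.* Shearer's inequality [18] states that an independent random set of coordinates, containing each coordinate with probability at least $\theta$, carries on average at least a fraction $\theta$ of the entropy. Given $(F,\ell,j)$, the pairs $B$ are independent of $X$, and each bit of $X$ survives with probability at least $1-2/a$. Hence $s_4\ge(1-2/a)(s_3+s_4)$. By (6),

$$\Delta s_4\ge2s_3.\tag{9}$$

*(ii) Remembering blank positions does not pay.* Suppose that a posterior of $j_i$ has density $y$ relative to the uniform law, so that $0\le y\le a$. The induced posterior of $B_i$ has density $(y_v+y_{v'})/2$ at the pair $\{v,v'\}$. By Pinsker's inequality, the resulting drop in relative entropy is at least

$$\Big\langle\frac{(y_v-y_{v'})^2}{4(y_v+y_{v'})}\Big\rangle\ge\tfrac14\big\langle(\sqrt{y_v}-\sqrt{y_{v'}})^2\big\rangle\ge\tfrac14\big\langle(\sqrt y-1)^2\big\rangle\ge2\Delta\langle\phi(y)\rangle.$$

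The middle step uses $\langle y\rangle=1$. The last uses (6) and $\phi(y)\le(2+\ln a)(\sqrt y-1)^2$, which is Taylor's theorem in the variable $\sqrt y$.

At fixed $\ell$, the chain rule now gives

$$I[F,B]\le\sum_{i\le\ell}I[B_i,(F,j_{<i})]\le(1-2\Delta)\sum_{i\le\ell}I[j_i,(F,j_{<i})]=(1-2\Delta)I[F,j].$$

The visible bits of $V$ are independent of $j$ given $(B,\ell)$. Therefore

$$s_2\ge I[j,F|B,\ell]=I[F,j|\ell]-I[F,B|\ell]\ge2\Delta\,I[F,B|\ell].\tag{10}$$

*(iii) A good partition reveals the level.* Given $(V,F)$, the observable is uniform on a set of some size $\Omega(V,F)$. This is where determinism matters. We have

$$\ln\Omega-\ell\ln2=-\ln p(\ell|V,F)-\ln[2^\ell p(j|V,F,\ell)]-\ln p(X|V,F,\ell,j).$$

By (4), the mean absolute value of the right side is at most $s_1+s_2+s_3+1$. Put $K=\ell-\lfloor\log_2\Omega\rfloor$. Then

$$s_1\le H[K]\le\frac{\ln2}{4}\langle|K|\rangle+\ln\sum_{z\in\mathbb Z}2^{-|z|/4}\le\frac{s_1+s_2+s_3}{4}+3.$$

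Thus $s_1\le(s_2+s_3)/3+4$.

Combining this with (7)–(10) yields

$$\Delta I[F,V]-H[F|V]\le w_*-\ln N+s_1-\tfrac12s_2-s_3\le w_*-\ln N+4.\tag{11}$$

It remains to meet the prescribed $r$ and $\tau$. Arrange the groups in $n\le\tau/\beta$ blocks of $c$ groups, so that $N=nc$. Let $U$ display one block of $V$, together with its index. Each block is chosen with probability $\beta/\tau$, and otherwise $U$ is a null symbol.

Independence of the blocks gives $\tau I[F,U]\le\beta I[F,V]$, with equality for the filled-in memory. The gap $\ln N-4$ therefore persists. One group of $V$ has $\binom a2 2^{a-2}\le e^a$ values, so $U$ has at most $1+ne^{ac}$ values. Choose

$$n=\min\{\lfloor\tau/\beta\rfloor,\lfloor(r-1)e^{-a}\rfloor\},\qquad c=\Big\lfloor\frac1a\ln\frac{r-1}{n}\Big\rfloor.$$

If $n=0$, set $N=0$ and use $G\ge0$. There are three cases.

- If $n=\lfloor\tau/\beta\rfloor$, then $n\ge\tau/3$, $c\ge\ln(1+r/\tau)/(4a)$ and $1/a\ge\Delta\tau/(500\tau)$. Hence $N\ge\Lambda/6000$.
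- If $n$ is smaller and $\tau\ge1.01$, then $a=402$ and $\Lambda\le r\le C(1+N)$.
- If $n$ is smaller and $\tau<1.01$, then $n=0$ and $\Lambda\le\Delta\ln(2+e^a)\le5$.

In all cases $1+\Lambda\le C(1+N)$, which proves Theorem 1. ∎

The examples for Theorems 1 and 2 have finite observables. Realizing them with a continuous position and piecewise constant $p(u|x)$, as in [5], does not help a coarse graining observer. A partition then acts as a mixture of deterministic maps, and $\tau I[M,U]-H[M]$ is convex in $p(m|x)$.

***Engines that coarse graining cannot run.*** The condition $w_{\rm cg}=0$ restricts the problem enough to reduce the spread of $\iota$ from order $r$ to order $\sqrt r$.

*Upper bound in Theorem 2.* Let $y_u(X)=p(u|X)/p(u)$ and $\xi_u=\tau p(u)\phi(y_u(X))$. Let $A$ be the event that $\xi_u\ge t$ and that $y_u$ lies on a specified side of $1$. The two-cell partition defined by $A$ makes no profit, so

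$$t\,P(A)\le\tau I[\mathbf 1_A,U]\le H[\mathbf 1_A]\le P(A)\,[1-\ln P(A)].$$

Hence $P(\xi_u\ge t)\le2e^{1-t}$.

Define the convex function $\Phi(y)$ to be $(1-y)^2$ for $y\le1$ and $y\ln^2y$ for $y\ge1$. Comparison at $0$, $1$ and $\infty$ shows that $\Phi(y)\le C\phi(y)\ln(e+y)$. Since $\langle y_u\rangle=1$, Cauchy–Schwarz gives $\tau p(u)\langle\Phi(y_u(X))\rangle\le C$. By Jensen's inequality, the ratios $y_u(M)=p(u|M)/p(u)$ satisfy

$$\tau\sum_up(u)\langle\Phi(y_u(M))\rangle\le Cr.\tag{12}$$

Take $M$ optimal and write $Y=Y_{q_M}(X)$, so that $\iota=Y-\psi$. Condition (3) at $q(u)=p(u)$, together with (4), gives $\langle|\psi|\rangle\le w_{\rm opt}+1$.

Next set $\epsilon=1/(2\sqrt r)$ and $S_m=\sum_up(u)y_u(m)^{1-\epsilon}$. Condition (3) at $q(u)=p(u)y_u(m)^{1-\epsilon}/S_m$ reads

$$\langle e^{-\epsilon Y}\mid M=m\rangle\le S_m^\tau.$$

Put $g(m)=-(\tau/\epsilon)\ln S_m$. Using (4) and $\ln S_m\le S_m-1$, and abbreviating $y_u=y_u(M)$, we obtain

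$$\langle|Y-g|\rangle\le\frac1\epsilon+\frac\tau\epsilon\sum_up(u)\big\langle y_u\,(y_u^{-\epsilon}-1+\epsilon\ln y_u)\big\rangle.$$

The expression inside the last average is at most $\frac12\epsilon^2\max(y_u,\sqrt{y_u})\ln^2y_u\le2\epsilon^2\Phi(y_u)$. By (12), $\langle|Y-g|\rangle\le C\sqrt r$. Lemma 1 and $w_{\rm cg}=0$ now imply

$$w_{\rm opt}\le\ln(2+w_{\rm opt}+C\sqrt r)+1.2.$$

Therefore $w_{\rm opt}\le\frac12\ln r+C$. ∎

The remaining lower bounds use exponential tilting and normal approximation, as in redundancy calculations for memoryless sources [13].

**Lemma 3.** *If $\langle e^Y\mathbf 1_{t\le Y<t+1}\rangle\le\kappa$ for all $t$, then every event $A$ of positive probability satisfies $\langle Y|A\rangle\le\ln[\kappa/P(A)]+2$.*

*Proof.* Summing unit intervals gives $P(Y\ge t)\le e\kappa e^{-t}$. Integrate the bound $P(Y\ge t|A)\le\min\{1,e\kappa e^{-t}/P(A)\}$. ∎

We also use the nonuniform Berry–Esseen theorem [19]. Let $Y$ be a sum of independent terms with total variance $\sigma^2$, whose absolute central third moments sum to $\rho$. The distribution function of $(Y-\langle Y\rangle)/\sigma$ differs at $z$ from the standard normal one by at most $C\rho\sigma^{-3}(1+|z|)^{-3}$. In particular, if $\rho\le C\sigma^2$ and $\sigma\ge1/C$, then

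$$P(t\le Y<t+1)\le\frac C\sigma\Big(1+\frac{|t-\langle Y\rangle|}{\sigma}\Big)^{-3}.\tag{13}$$

*Lower bound in Theorem 2.* We combine many copies of a problem whose optimal memory appears discontinuously. Symmetric ternary channels have this property [16].

Let $X_1,\dots,X_n$ be independent, with the uniform law $\bar p$ on three values. Let $V_i$ equal $X_i$ with probability $1/2$, and be redrawn uniformly otherwise. A posterior $\nu$ of $X_i$ induces the posterior $\nu'=(\nu+\bar p)/2$ of $V_i$. Let $U=(i,V_i)$ with $i$ uniform, so that $r=3n$, and write $\tau=nb$.

The ratio $D(\nu\|\bar p)/D(\nu'\|\bar p)$ tends to $4$ as $\nu\to\bar p$. Along $\nu=(1+2t,1-t,1-t)/3$ it equals $4-2t/3+O(t^2)$. Its minimum $b_*<4$ is therefore attained at some $\nu_*\ne\bar p$. Put $d_*=D(\nu_*'\|\bar p)>0$ and

$$\Gamma(b)=\max_\nu\,[\,bD(\nu'\|\bar p)-D(\nu\|\bar p)\,].$$

This function is continuous, with $\Gamma(b_*)=0$ and $\Gamma(b)\ge(b-b_*)d_*$. The three cyclic shifts of a maximizer are the posteriors of a memory for $X_i$. Hence $w_{\rm opt}\ge n\Gamma(b)$.

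For large $n$, choose $b>b_*$ such that

$$n\Gamma(b)=\tfrac12\ln n-C_1,$$

where the constant $C_1$ is fixed below. Then $b-b_*\le(\ln n)/(2nd_*)$.

We claim that $w_{\rm cg}=0$. For a cell $A$, let $q_i$ be the law of $V_i$ given $A$. Put $d=\sum_iD(q_i\|\bar p)$ and $s=-\ln P(A)$. The cell contributes $P(A)(bd-s)$ to the net work, so it suffices to prove $bd\le s$.

For $b'\in\{b_*,b\}$, set $Y_i=b'\langle\ln[3q_i(V_i)]\mid X_i\rangle$ and $Y=\sum_iY_i$. Then $\langle Y|A\rangle=b'd$, and the Gibbs variational principle gives $\langle e^Y\rangle\le e^{n\Gamma(b')}$.

Because $q_i\ge1/6$, the $Y_i$ are bounded, and their squared ranges are comparable to $D(q_i\|\bar p)$. Under the product law $\widetilde P\propto e^YP$, the variance of $Y$ is therefore comparable to $d$. For $d\ge1$, Eq. (13) and Lemma 3 give

$$b'd-s\le n\Gamma(b')-\tfrac12\ln d+C_2,\tag{14}$$

with an absolute constant $C_2>0$. Put $d_0=e^{2C_2+2}$. For large $n$, the following cases cover all cells.

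1. If $d\ge nd_*/2$, use (14) with $b'=b$. Its right side is negative once $C_1$ is large enough.

2. If $d_0\le d\le nd_*/2$, use $b'=b_*$. This bounds $bd-s$ by $(b-b_*)d-\frac12\ln d+C_2$, which is convex in $d$ and negative at both endpoints.

3. If $s\le s_0$, a small constant, use Bessel's inequality. It gives $d\le\sum_i\chi^2(q_i\|\bar p)\le(e^s-1)/4$. Since $b\le(b_*+4)/2<4$, a suitable $s_0$ ensures $bd\le s$.

4. If $s\ge s_0$ and $d\le d_0$, take $b'=b_*$. Cauchy–Schwarz and Hoeffding's lemma give
$$s-b_*d\ge D(P(\cdot|A)\|\widetilde P)\ge\widetilde P(A^c)\ge\frac{P(A^c)^2}{\langle e^Y\rangle\langle e^{-Y}\rangle}\ge(1-e^{-s_0})^2e^{-Cd_0}.$$
This positive constant eventually exceeds $(b-b_*)d_0$.

Thus $R(3n)\ge\frac12\ln n-C_1$ for large $n$. Since $R$ is nonnegative and nondecreasing, Theorem 2 follows. ∎

***Binary decisions.*** For $r=2$, observations can be ordered by the divider height $h(x)=p(u\!=\!1|x)$. This allows a more economical construction. It slices the assignment probabilities horizontally, in the spirit of layered quantizers [20].

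*Proof of Theorem 3.* Take an optimal memory, and order its states by $q_m(1)$. By (2),

$$p(m|x)\propto p(m)\,q_m(1)^{\tau h(x)}[1-q_m(1)]^{\tau(1-h(x))}.$$

If $0<q_m(1)<1$, then $1/p(m|x)$ is convex in $h(x)$. Otherwise $p(m|x)$ vanishes except at $h=0$ or at $h=1$. In either case, the set $A(m,t)=\{x:p(m|x)>t\}$ is an interval of the ordered observations.

Give these intervals weight $dt$, for $t>0$. Every $x$ is then covered with total weight one. Regard each interval as an edge from its left boundary to its right boundary. The weights form a unit flow, and decomposing this flow into paths gives a random partition into intervals. Each interval occurs with probability equal to its total weight.

Let $\Theta$ be uniform on $(0,p(M|X))$. The posterior of $X$ given $(M,\Theta)$ is the prior restricted to $A(M,\Theta)$. The random partition therefore has average net work

$$w[(M,\Theta)]\ge w[M]-I[\Theta,X|M].$$

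Put $p_*(m)=\max_xp(m|x)$. The variable $\ln[p_*(M)/\Theta]$ is nonnegative, so its differential entropy is at most one plus the logarithm of its mean. Given $(X,M)$, it is a shifted unit exponential, with differential entropy one. Hence

$$I[\Theta,X|M]\le\ln\Big(1+\Big\langle\ln\frac{p_*(M)}{p(M|X)}\Big\rangle\Big).\tag{15}$$

Let $x_*$ attain $p_*(m)$. The ratio $p(m'|x_*)/p(m'|x)$ is monotone in $m'$. Summing over the side of $m$ on which it is larger gives

$$\frac{p(m|x)}{p_*(m)}\ge\min\{P(M\le m|x),\,P(M\ge m|x)\}.$$

For $m$ drawn from $p(\cdot|x)$, the right side stochastically dominates a uniform variable on $(0,\frac12)$. The average in (15) is thus at most $1+\ln2$. ∎

***Squared error.*** The same lemmas apply to quantization.

*Proof of Theorem 4.* Rescale so that $\lambda=1$. The grid $Q=\lfloor X\rfloor$ has $J[Q]\le H[Q]+n$. Lemma 2 therefore applies to an optimal memory, with $Z=X$ and $Z'=\hat x(M)$. Lemma 1, with constant $U$, preserves the average distortion and adds at most $\ln(17n+2)+1.2\le\ln n+5$ to the rate.

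For the lower bound take $\lambda=\pi$, and let $\vartheta(x)=\sum_{z\in\mathbb Z}e^{-\pi(x-z)^2}$. This function has period one and mean one. By Poisson summation, it attains its maximum exactly at the integers.

Choose $\ell$ uniformly from $\{1,\dots,n\}$, and let $L$ be a large integer. Given $\ell$, the coordinates of $X$ are independent. For $i\le\ell$, $X_i$ has density $\vartheta/L$ on $[0,L)$. For $i>\ell$, it is uniform on $\{0,\dots,L-1\}$.

Map each coordinate independently to $z\in\mathbb Z$, with probability $e^{-\pi(x_i-z)^2}/\vartheta(x_i)$. Each output coordinate has entropy $\ln L+o(1)$ as $L\to\infty$. Thus

$$J_{\rm opt}\le J_0+o(1),\qquad J_0=n\ln L-\sum_i\langle\ln\vartheta(X_i)\rangle.$$

For a reconstruction point $v\in\mathbb R^n$, define

$$Y_v(x)=n\ln L-\sum_i\big[\pi(x_i-v_i)^2+\ln\vartheta(x_i)\big].$$

A partition with cells $A$ and reconstruction points $v_A$ costs

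$$J_0+\sum_AP(A)\big[-\ln P(A)-\langle Y_{v_A}|A\rangle\big].$$

It therefore suffices to verify the hypothesis of Lemma 3 with $\kappa=C/n$, uniformly in $v$ and $L$.

Given $\ell$, removing the restriction to $[0,L)^n$ bounds the measure $e^{Y_v}P$ by a product measure. Its factors are $e^{-\pi(x-v_i)^2}dx$ for $i\le\ell$, and $e^{-\pi(x-v_i)^2}/\vartheta(0)$ on the integers for $i>\ell$. Its mass is $\prod_{i>\ell}\vartheta(v_i)/\vartheta(0)$.

Under the normalized product, the summands of $Y_v$ have variances bounded below and third moments bounded above, by periodicity and continuity in $v_i$. Hence (13) applies, with $\sigma$ comparable to $\sqrt n$. Call the mean $t_\ell$.

At integer $v_i$, a continuous coordinate contributes $-\frac12-\int_0^1\vartheta\ln\vartheta\le-\frac12$ to this mean. A discrete coordinate contributes $-\frac14-\ln\vartheta(0)>-0.34$. There is thus a fixed neighborhood of $\mathbb Z$ such that $t_\ell-t_{\ell-1}\le-0.1$ whenever $v_\ell$ lies in it. Call coordinates outside this neighborhood *bad*. Each bad coordinate has $\vartheta(v_i)/\vartheta(0)\le\eta$, for a fixed $\eta<1$.

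Group the levels by the number $h$ of bad coordinates above $\ell$. Within one group, the means $t_\ell$ are separated by at least $0.1$. The bounds (13) therefore sum to at most $C$ over the group, and each mass is at most $\eta^h$. Averaging over $\ell$ gives

$$\langle e^{Y_v}\mathbf 1_{t\le Y_v<t+1}\rangle\le\frac Cn\sum_{h\ge0}\eta^h\le\frac Cn.$$

Letting $L\to\infty$ completes the proof. ∎

***Summary of results.*** Up to absolute additive constants, the largest advantage of a thermodynamically rational observer is as follows.

| Engines considered | Largest advantage, in units of $kT_M$ |
|---|---|
| $1<\tau\le2$ | $\ln(1+\Delta\tau\ln r)$ |
| $2\le\tau\le r$ | $\ln\tau+\ln\ln(1+r/\tau)$ |
| $\tau\ge r$ | $\ln r$ |
| $w_{\rm cg}=0$, maximized over $\tau$ | $\frac12\ln r$ |

The constants have not been optimized. In particular, our lower bound in Theorem 1 loses a constant of several hundred, so it establishes the growth law but gives no useful estimate for small engines. The exact binary constant remains open.

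***Conclusion.*** Soft partitions can outperform every coarse graining by an unbounded amount of work, but only as the number of alternatives grows. At a fixed number of alternatives, the price stays bounded however detailed the memory becomes. It saturates, up to a constant, at $kT_M\ln r$, the Landauer cost of resetting one $r$-state register.

For binary decisions this limits the scope of the phenomenon found in [5]. Whatever the shape of the divider and the temperature ratio, an engine that requires a soft partition to be viable delivers less than $kT_M$ per cycle.
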